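# Skipping the Small Steps: Adaptive Sampling for Shapley Variance and Marginal-Contribution Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley variance measures how much a player's marginal contribution depends on the other players present. Permutation sampling estimates it by spending about $d$ queries on each sample of the $d$ players' contributions, however small most of them are. We show that the marginal contributions of an arbitrary black-box game can instead be importance sampled by size, without bias. Given a budget $n$ that is at least polylogarithmic in $d$, our estimator has squared relative error $\tilde O((\kappa_i+V/\sigma_i^2)/n)$ for every player with high probability. Here $\sigma_i^2$ is the player's Shapley variance, $\kappa_i$ is its kurtosis, and $V$ is the total Shapley variance. The corresponding error of permutation sampling is about $(\kappa_i-1)d/n$. The same sampler learns every player's entire distribution of contributions to Wasserstein distance $\tilde O(\sqrt{M/n})$, where $M$ is the sum of their second moments. A recursive version handles interaction variances of fixed order and bounded kurtosis. Finally, consider binary games with total variance at most $v$, where $\log^2d\le v\le d^{1-\Omega(1)}$, and polynomial expected budgets $n\ge vd^{\Omega(1)}$. We prove that the minimax total squared error is $\Theta(v^2\log d/n)$ and that every nonadaptive estimator is polynomially worse.

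## 1 Introduction

Shapley values explain a model by assigning one number to each feature or training example (Shapley, 1953; Lundberg & Lee, 2017). For a game $f:2^{[d]}\to\mathbb R$, player $i$ contributes

$$\Delta_if(S)=f(S\cup\{i\})-f(S)$$

to a context $S\subseteq[d]\setminus\{i\}$. The *Shapley distribution* gives this context probability $c_{|S|}$, where $c_s=1/\big(d\binom{d-1}{s}\big)$. The Shapley value and the *Shapley variance* (Kargin, 2005) are

$$\phi_i=\mathbb E_S[\Delta_if(S)],\qquad \sigma_i^2=\operatorname{Var}_S(\Delta_if(S)).$$

Anonymous (2026) argues that explanations should report the variance, and eventually the distribution, behind each mean. That work identifies computation as a main obstacle. For black-box games, the baseline is permutation Monte Carlo (MC) (Goldwasser & Hooker, 2024). With $n\gg d$ queries, its error is

$$\frac{\mathbb E(\hat\sigma_i^2-\sigma_i^2)^2}{\sigma_i^4}\approx\frac{(\kappa_i-1)\,d}{n},\qquad \kappa_i=\frac{\mathbb E_S(\Delta_if(S)-\phi_i)^4}{\sigma_i^4}\tag{1}$$

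(Anonymous, 2026, Lemma B.1). The surrogate estimators of that work improve on MC empirically, but they query the same permutations.

The factor $d$ in (1) is the cost of inspecting every step of a permutation. We would like to inspect only the large steps, which account for most of the variance. **The difficulty is cancellation**: a large gain followed by a large loss is invisible from the two ends of a path. Binary search therefore misses steps, with probabilities that depend on the unknown game.

### 1.1 Our Contributions

We give **an unbiased importance sampler for the marginal contributions of any game** (Theorem 3.1). It rests on the observation that a step can be hidden only by large increments nearby. The sampler probes for those increments and uses them to start new searches.

The sampler yields **a relative-error estimator for all Shapley variances** (Theorem 4.2). It needs no prior knowledge of the game. Up to logarithmic factors, it replaces the product in (1) by the sum $\kappa_i+V/\sigma_i^2$, where $V=\sum_j\sigma_j^2$. A player with bounded kurtosis and a constant share of $V$ is estimated to constant relative error with $\operatorname{polylog}(d)$ queries.

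We then go **beyond the variance**. We estimate all $d$ marginal-contribution distributions in Wasserstein distance, again for any game (Theorem 5.1). We also estimate all fixed-order interaction variances that exceed a given floor and satisfy a given kurtosis bound (Theorem 5.2).

Finally, we prove **lower bounds** (Section 6). Neither term in the sum can be dropped. For binary games, over the polynomial range of parameters in Theorem 6.1, our sampler is minimax optimal up to a constant and adaptivity is necessary.

### 1.2 Related Work

Anonymous (2026) computes Shapley variance exactly for structured games and suggests interaction variances, signed Shapley values, and quantiles as further summaries. Its $\Omega(2^d)$ query lower bound hides a spike at one coalition. A typical such game has exponential kurtosis, so that bound is consistent with ours.

The closest algorithm to ours is the monotonicity tester of Chakrabarty & Seshadhri (2018). It runs binary search on random walks of dyadic lengths, at a cost governed by total influence, and we borrow this template. Its analysis counts edges whose surroundings are rarely influential, and it does not produce an unbiased sample. Chen & Waingarten (2019) extract many influential edges from one sensitive point. Ron et al. (2011) and Rubinfeld & Vasilyan (2019) count and sample influential edges of monotone Boolean functions, where steps cannot cancel. Sequential bifurcation avoids cancellation by assuming known signs (Bettonvil & Kleijnen, 1997). Recent work tests the maximum influence of a Boolean function using groups of coordinates (arXiv:2612.48966).

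Our goal resembles $\ell_2$ sampling of data streams (Monemizadeh & Woodruff, 2010), but a game offers no linear measurements. Our weights follow the balance heuristic of Veach & Guibas (1995), and our cost bound uses the Markov type inequality of Ball (1992). Our lower bound hides parities behind an address, as in Ron et al. (2011), and bounds Fisher information by transcript length, as in Barnes et al. (2020).

## 2 Preliminaries

Throughout, $d\ge2$ and

$$L=\lceil\log_2d\rceil,\qquad H=\sum_{s=1}^d\frac1s,\qquad V=\sum_i\sigma_i^2,\qquad M=\sum_i(\sigma_i^2+\phi_i^2).$$

We set $\kappa_i=1$ if $\sigma_i=0$. Queries return exact values, and $C$ denotes an absolute constant.

**Definition 2.1 (Labelled Chain).** A labelled chain is a distribution $\pi$ on a finite set $\mathcal X$, together with Markov kernels $P_1,\dots,P_d$ that are reversible with respect to $\pi$. A *step* draws a uniform label $i\in[d]$ and then applies $P_i$. A walk is *stationary* if it starts from $\pi$. We write $\mathbb E_i$ for expectation over a stationary step with label $i$.

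Fix $g:\mathcal X\to\mathbb R$. The *increment* $\nabla g$ of a step or walk is the value of $g$ at its last state minus the value at its first. Drawing a walk requires no evaluations of $g$. A *statistic* is a real function $h$ of a labelled step that is unchanged by reversal and vanishes when $\nabla g=0$. Ratios with numerator $h=0$ are read as zero.

For a threshold $\tau\ge0$, let

$$\omega(u)=\frac{u^2}{u^2+\tau^2},\qquad K=\sum_i\mathbb E_i\,\omega(\nabla g),\qquad \mathcal E=\sum_i\mathbb E_i(\nabla g)^2,$$

with $\omega(0)=0$. Thus $K\le\min\{d,\mathcal E/\tau^2\}$ is a soft count of the increments exceeding $\tau$ among $d$ steps.

**Lemma 2.2 (Increments of Walks; proof in Appendix A.1).** *A stationary walk with $m$ steps satisfies $\mathbb E\,\omega(\nabla g)\le mK/d$.*

## 3 Sampling Marginal Contributions

Consider a walk with $2^L$ steps, one of which is marked. Let $J_0\subset\dots\subset J_L$ be the dyadic intervals containing the mark, where $J_t$ has $2^t$ steps. Let $a_t$ be the increment over $J_t$, and let $b_t$ be the increment over $J_{t+1}\setminus J_t$. Define

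$$\lambda=\min_{0\le t\le L}\Big\{\omega(a_t)+\sum_{s<t}\omega(b_s)\Big\}.\tag{2}$$

If the marked increment $a_0$ is large, then so is $\lambda$: a small $a_t$ requires some large $b_s$ to cancel $a_0$. Algorithm 1 is designed to find the marked step at rate exactly $\lambda$.

---

**Algorithm 1** Probe and Bisect

**Require:** A labelled chain, an oracle for $g$, and a threshold $\tau$.

Independently for each level $\ell=0,\dots,L$:

1. Draw $x\sim\pi$. If $\ell<L$, draw a *probe* walk of $2^\ell$ steps from $x$ and set $\beta\leftarrow\omega(\text{its increment})$. If $\ell=L$, set $\beta\leftarrow1$.
2. Launch $\operatorname{Poisson}(\beta d/2^\ell)$ independent *searches*. Each proceeds as follows.
   - **Start.** Draw a walk $J$ of $2^\ell$ steps from $x$ and a *debt* $u$ uniform on $[0,\beta)$. Quit unless $u<\omega(\nabla g(J))$.
   - **Bisect.** While $J$ has more than one step, let $a,b$ be the increments of its halves, with $|a|\ge|b|$. Set $u\leftarrow u+\omega(b)$. Quit unless $u<\omega(a)$. Replace $J$ by the half with increment $a$.
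   - **Extend.** Take the search's original walk and, if $\ell<L$, join it to the probe at $x$. Until it has $2^L$ steps, double it by attaching a fresh walk at an end chosen by a fair coin.
   - **Record.** Mark the step $J$, compute $\lambda$ from (2), and record $J$ with weight $1/\lambda$.

---

Let $Z_i(h)$ be the weighted sum of $h$ over the recorded steps with label $i$. The algorithm does not depend on $h$, so one run serves all labels and statistics.

**Theorem 3.1 (Unbiased Sampling by Size; proof in Appendix A.2).** *For every labelled chain, function $g$, threshold $\tau\ge0$, label $i$, and statistic $h$,*

$$\mathbb E Z_i(h)=\mathbb E_i h,\qquad \operatorname{Var}Z_i(h)\le\mathbb E_i\Big[h^2\Big(2+\frac{(L+1)\tau^2}{(\nabla g)^2}\Big)\Big].$$

*The expected number of evaluations of $g$ is at most $2L+2+3LK$. If $g$ is integer-valued, $(L+1)/(\nabla g)^2$ may be replaced by $1/|\nabla g|$.*

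For statistics supported on increments above $\tau\sqrt{L+1}$, the variance is at most three times the second moment of a direct sample. Directly sampling every label costs order $d$ evaluations, while Algorithm 1 costs $O((1+K)\log d)$.

The threshold can be chosen from data under a hard budget.

**Lemma 3.2 (Choosing the Threshold; proof in Appendix A.3).** *For every integer $R\ge1$, there is a procedure that chooses $\tau$ from pilot data and then attempts $R$ fresh independent runs of Algorithm 1. It may abort, and it makes at most $82R(L+1)$ evaluations. With probability at least $17/20$, it does not abort and $\tau^2\le400L\mathcal E$.*

## 4 Estimating Shapley Variance

### 4.1 Two Chains

Set $c_{-1}=c_d=0$. The *Shapley chain* on coalitions has

$$\pi(S)=\frac{c_{|S|-1}+c_{|S|}}{2H}.$$

This is a probability distribution because $\sum_s\binom ds c_s=\sum_s\binom ds c_{s-1}=H$. At a coalition of size $s$, the kernel $P_i$ adds an absent player $i$ with probability $c_s/(c_{s-1}+c_s)$. It removes a present player $i$ with probability $c_{s-1}/(c_{s-1}+c_s)$. Otherwise it stays.

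Both directions of the edge $\{S,S\cup\{i\}\}$ have probability $c_{|S|}/(2H)$. Hence $P_i$ is reversible and moves with probability $1/H$. Conditional on moving, $S$ has the Shapley distribution.

To remove the means, we use the *double chain* on pairs $(S,S')\sim\pi\otimes\pi$. Its kernel with label $i$ proposes independent $P_i$ steps for the two coalitions. It accepts if both add $i$ or both remove $i$, and otherwise stays. Both directions of an edge have probability $c_{|S|}c_{|S'|}/(4H^2)$, so this kernel is reversible and moves with probability $1/(2H^2)$.

Take $g(S,S')=f(S)-f(S')$. Conditional on moving, the increment is $\pm Y_i$, where $Y_i=\Delta_if(S)-\Delta_if(S')$ for independent Shapley contexts. We have

$$\mathbb EY_i^2=2\sigma_i^2,\qquad \mathbb EY_i^4=(2\kappa_i+6)\sigma_i^4\le8\kappa_i\sigma_i^4,\qquad \mathcal E=V/H^2.\tag{3}$$

### 4.2 Error Guarantees

**Theorem 4.1 (Unbiased Variance Estimation; proof in Appendix B).** *For every game and $\tau>0$, one run on the double chain gives nonnegative unbiased estimates $\hat\sigma_i^2=H^2Z_i((\nabla g)^2)$ with*

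$$\operatorname{Var}\hat\sigma_i^2\le H^2\big(8\kappa_i\sigma_i^4+(L+1)\tau^2\sigma_i^2\big).$$

*The expected number of queries is at most $4L+4+6LH^{-2}\sum_j\min\{1,\sigma_j^2/\tau^2\}$. If $f$ is $\{0,1\}$-valued, the factor $L+1$ in the variance bound may be replaced by $2$.*

For $\delta\in(0,1/2)$, write $\Lambda=L^3\log(d/\delta)$.

**Theorem 4.2 (Relative Error at a Fixed Budget; proof in Appendix B).** *Let $n\ge CL\log(d/\delta)$. There is an estimator that takes only $d,n,\delta$ and the oracle as input, makes at most $n$ queries, and has the following guarantee for every game. With probability at least $1-\delta$, simultaneously for all players with $\sigma_i>0$,*

$$\frac{(\hat\sigma_i^2-\sigma_i^2)^2}{\sigma_i^4}\le\frac{C\Lambda}{n}\Big(\kappa_i+\frac{V}{\sigma_i^2}\Big).\tag{4}$$

*Players with $\sigma_i=0$ are estimated exactly.*

The total squared error is therefore at most $C\Lambda(\sum_i\kappa_i\sigma_i^4+V^2)/n$.

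**Concentrated variance.** Suppose $r$ players have bounded kurtosis and each has variance $\Omega(V/r)$. Then $\tilde O(r/\epsilon^2)$ queries estimate all $r$ variances to relative error $\epsilon$. The remaining players may interact arbitrarily.

**Rare contributions.** In the majority game, $\Delta_if$ is Bernoulli with mean $1/d$, so $\kappa_i$ and $V/\sigma_i^2$ are both of order $d$. MC needs order $d^2/\epsilon^2$ queries, while (4) needs $\tilde O(d/\epsilon^2)$. The players are symmetric, so this gain comes from choosing contexts rather than from reallocating samples among players.

## 5 Applications Beyond the Variance

### 5.1 Marginal-Contribution Distributions

Let $\mu_i$ be the law of $\Delta_if(S)$. The Wasserstein distance $W_1$ between two laws is the $L^1$ distance between their distribution functions.

**Theorem 5.1 (All Distributions; proof in Appendix B).** *Let $n\ge CL\log(d/\delta)$. With at most $n$ queries and no prior knowledge of the game, one can output laws $\hat\mu_1,\dots,\hat\mu_d$ such that, with probability at least $1-\delta$,*

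$$\max_iW_1(\hat\mu_i,\mu_i)\le C\log n\,\sqrt{\Lambda M/n}.$$

No kurtosis bound is needed. The same error bound holds for the expectation of every 1-Lipschitz function, including the signed Shapley values $\mathbb E\max\{\Delta_if,0\}$ and $\mathbb E\min\{\Delta_if,0\}$. It also holds for the quantile functions in $L^1$. For comparison, MC estimates the means alone with root mean squared error about $\sqrt{V/n}$, averaged over players.

### 5.2 Interaction Variances

For $|T|=k$, let $\Delta_Tf(S)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(S\cup U)$. Draw $p$ uniformly from $[0,1]$, and include each player outside $T$ in $S$ independently with probability $p$. The mean of $\Delta_Tf(S)$ is the Shapley interaction index (Grabisch & Roubens, 1999). Let $\sigma_T^2$ and $\kappa_T$ be its variance and kurtosis, and let $V_k=\sum_{|T|=k}\sigma_T^2$.

**Theorem 5.2 (Interaction Variances; proof in Appendix C).** *Fix $k$. Given $\epsilon\in(0,1)$, a kurtosis bound $\kappa\ge1$, and a floor $s_0>0$, there is an estimator whose expected number of queries is*

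$$O_k\Big(L^{2k}\log(d/\delta)\Big[\Big(\frac{\kappa}{\epsilon^2}\Big)^{2k+1}+\frac{V_k}{\epsilon^2s_0^2}\Big]\Big).$$

*With probability at least $1-\delta$, it satisfies $|\hat\sigma_T^2-\sigma_T^2|\le\epsilon\sigma_T^2$ for all $T$ of size $k$ with $\sigma_T\ge s_0$ and $\kappa_T\le\kappa$. On the same event, $0\le\hat\sigma_T^2\le4\sigma_T^2$ for all other $T$ of size $k$.*

The estimator locates these interactions among $\binom dk$ candidates without assuming that the game is sparse or has low degree.

## 6 Limits of Estimation

Let $\mathcal G_v$ be the class of $\{0,1\}$-valued games with $V\le v$. Define

$$\mathcal R(n,v)=\inf_{\hat\sigma^2}\ \max_{f\in\mathcal G_v}\ \mathbb E\sum_i(\hat\sigma_i^2-\sigma_i^2)^2.$$

The infimum is over randomized estimators that make at most $n$ queries in expectation on each game in $\mathcal G_v$. Define $\mathcal R_{\rm na}$ in the same way for *nonadaptive* estimators, whose query lists do not depend on the game.

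**Theorem 6.1 (Minimax Error; proof in Appendix D.1).** *Fix $\gamma\in(0,1)$ and let $d$ be sufficiently large. If $\log^2d\le v\le d^{1-\gamma}$ and $vd^\gamma\le n\le d^{1/\gamma}$, then*

$$\mathcal R(n,v)=\Theta_\gamma\Big(\frac{v^2\log d}{n}\Big),\qquad \mathcal R_{\rm na}(n,v)=\Omega\Big(\frac{v\min\{d,\sqrt{nv}\}}{n}\Big).$$

On this class, $\sum_i\kappa_i\sigma_i^4\le4v$. Taking $v$ to be a power of $d$ thus shows that the term $V/\sigma_i^2$ in (4) cannot be dropped.

MC has error $O(dv/n)$ on $\mathcal G_v$ when $n\ge2d$. In the theorem's range, it is therefore optimal among nonadaptive estimators once $n\ge d^2/v$. No surrogate fitted to the same permutations improves its worst-case error by more than a constant. Adaptive queries improve it by a factor of order $d/(v\log d)$.

The kurtosis term is also necessary, and Theorem 5.1 is tight up to logarithmic factors.

**Theorem 6.2 (Rare Contributions; proof in Appendix D.2).** *Fix $\gamma\in(0,1)$, let $d$ be sufficiently large, and let $8\le\kappa\le n\le d^{1/\gamma}$. There is a family of $\{0,1\}$-valued games with $\kappa_1=\Theta(\kappa)$ and $M=O(\sigma_1^2\log^2d)$ that has the following property. On some game in the family, any given $n$-query estimator of $\sigma_1^2$ has squared relative error $\Omega(\kappa/n)$ with probability at least $1/3$. The same holds for estimators of $\mu_1$, with Wasserstein error $\Omega(\sqrt{M/n}/\log d)$.*

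## Limitations and Future Work

Our results concern query complexity, and we report no experiments. The constants and logarithms in the bounds are large, so they do not establish gains for games with a few dozen players. The sampler needs $O(\log d)$ sequential rounds of exact queries. The lower bounds concern classes of games, and a good surrogate may do better on a particular game. We leave open the optimal logarithmic factor for real-valued games and the optimal dependence on $\kappa/\epsilon^2$ in Theorem 5.2.

## A Sampling Marginal Contributions

### A.1 Increments of Walks

*Proof of Lemma 2.2.* For $\tau>0$, let $\xi$ have density $\frac\tau2e^{-\tau|\xi|}$, so that $\omega(u)=\mathbb E[1-\cos(\xi u)]$. Fix $\xi$, and put $F=e^{\sqrt{-1}\,\xi g}$ and $P=\frac1d\sum_iP_i$. The operator $P$ is self-adjoint with spectrum in $[-1,1]$, where $1-z^m\le m(1-z)$. Hence the walk satisfies

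$$\mathbb E[1-\cos(\xi\nabla g)]=\langle F,(I-P^m)F\rangle_\pi\le m\langle F,(I-P)F\rangle_\pi .$$

Averaging the right side over $\xi$ gives $mK/d$. The case $\tau=0$ follows by taking a limit. □

### A.2 Mean, Variance, and Cost

*Proof of Theorem 3.1.*

**The weights are bounded.** Fix a marked walk with $a_0\ne0$. For each $t$, let $Q_t=a_t^2+\sum_{s<t}b_s^2$. Since $a_0=a_t-\sum_{s<t}b_s$, Cauchy–Schwarz gives $Q_t\ge a_0^2/(L+1)$. Every square in $Q_t$ is at most $Q_t$, so the $t$-th term in (2) is at least $Q_t/(Q_t+\tau^2)$. Therefore

$$\frac1\lambda\le1+\frac{(L+1)\tau^2}{a_0^2}\le\frac{L+1}{\omega(a_0)}.\tag{5}$$

For integer increments, $Q_t\ge|a_t|+\sum_{s<t}|b_s|\ge|a_0|$, which gives $1/\lambda\le1+\tau^2/|a_0|$.

**The rates sum to $\lambda$.** For a marked walk, put $\beta_t=\omega(b_t)$ for $t<L$, $\beta_L=1$, and $B_t=\sum_{s<t}\beta_s$. Consider a search that starts in $J_\ell$ with debt $u\in[0,\beta_\ell)$. Its debt on reaching $J_t$ is $u+B_\ell-B_t$. Only the half with the strictly larger absolute increment can pass the debt test. So the search reaches the mark exactly when

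$$u+B_\ell<\omega(a_t)+B_t\quad\text{for all }t\le\ell.$$

For $t>\ell$, this inequality holds automatically, because $u+B_\ell<B_{\ell+1}\le B_t$. The condition is therefore $u+B_\ell<\lambda$, and the successful debts have Lebesgue measure

$$r_\ell=\big|[B_\ell,B_{\ell+1})\cap[0,\lambda)\big|.$$

Since $\lambda\le B_L+\omega(a_L)\le B_{L+1}$, we obtain

$$\sum_{\ell=0}^Lr_\ell=\lambda,\qquad 0\le r_\ell\le\beta_\ell.\tag{6}$$

**All levels produce the same law.** At level $\ell$, draw a probe and a search walk, mark a uniform step of the search walk, and perform the extension whether or not the search would succeed.

By reversibility and the Markov property, attaching a fresh walk at either end of a stationary walk gives a stationary walk. If the two have equal length and the end is chosen by a fair coin, a uniform mark stays uniform and independent of the walk. For the first join, we may orient the union of the probe and search walk by a fair coin, since $h$, $\lambda$, and $r_\ell$ are invariant under reversal.

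At every level, the result is thus a stationary walk of $2^L$ steps with an independent uniform mark. The algorithm's $\beta$ equals $\beta_\ell$. We extend $\mathbb E_i$ to this marked walk by conditioning the marked label to be $i$.

**Mean and variance.** Let $Z^{(\ell)}$ be the contribution of level $\ell$ to $Z_i(h)$. Let $\mathcal P$ consist of $x$ and the probe. Given $\mathcal P$, the variable $Z^{(\ell)}$ is compound Poisson with rate $\beta d/2^\ell$. A search records at most one of its $2^\ell$ steps, and it reaches a given step with probability $r_\ell/\beta$ over the debt. The marked label is uniform and independent of $\mathcal P$. Hence

$$\mathbb E[Z^{(\ell)}\mid\mathcal P]=\mathbb E_i\Big[\frac{h\,r_\ell}{\lambda}\,\Big|\,\mathcal P\Big],\qquad \operatorname{Var}(Z^{(\ell)}\mid\mathcal P)=\mathbb E_i\Big[\frac{h^2r_\ell}{\lambda^2}\,\Big|\,\mathcal P\Big].\tag{7}$$

Both sides vanish if $\beta=0$. Averaging the first identity and summing over levels gives $\mathbb EZ_i(h)=\mathbb E_ih$ by (6). The law of total variance, Jensen's inequality, and $r_\ell\le\lambda$ give

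$$\operatorname{Var}Z^{(\ell)}\le\mathbb E_i\Big[h^2\Big(\frac{r_\ell}{\lambda^2}+\frac{r_\ell}{\lambda}\Big)\Big].$$

The levels are independent, so $\operatorname{Var}Z_i(h)\le\mathbb E_i[h^2(1+1/\lambda)]$. Now apply (5), or its integer version.

**Cost.** Starting points and probes cost $2L+1$ evaluations. By Lemma 2.2, each level $\ell<L$ launches at most $K$ searches in expectation, and level $L$ launches at most one. Starting the searches thus costs at most $LK+1$.

A search from level $\ell\ge t$ passes the test at $J_t$ only if $u+B_\ell\in[B_t,B_t+\omega(a_t))$. The ranges of $u+B_\ell$ for different levels are disjoint. So the measures of these debts sum over $\ell$ to at most $\omega(a_t)$.

A level-$\ell$ search walk contains $2^{\ell-t}$ dyadic intervals of length $2^t$. The expected number of searches that pass a test at this length is therefore at most $d2^{-t}\,\mathbb E\omega(a_t)\le K$. Each of them evaluates one midpoint if $t\ge1$, or at most $L$ extension endpoints if $t=0$. This adds at most $2LK$ evaluations. □

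### A.3 Choosing the Threshold

*Proof of Lemma 3.2.* The probes of a batch of $R$ runs can be drawn without knowing $\tau$. Define the batch's *load* as the sum of $\beta d/2^\ell$ over its runs and its levels $\ell<L$. As a function of $\tau\ge0$, the load is continuous, nonincreasing, and tends to zero. The batch's *critical value* is the least $\tau$ at which its load is at most $R$.

Draw the probes of 20 pilot batches, and let $\tau$ be their largest critical value. Then run a fresh batch with this $\tau$, aborting if it launches more than $40R$ searches. Each search uses at most $L+1$ evaluations. The total is at most $21R(2L+1)+40R(L+1)\le82R(L+1)$.

If $\mathcal E=0$, then $\tau=0$. Otherwise, Lemma 2.2 bounds the expected load at threshold $\sqrt{400L\mathcal E}$ by $R/400$. Markov's inequality and a union bound give $\Pr(\tau^2>400L\mathcal E)\le1/20$.

By exchangeability, the fresh batch's critical value exceeds $\tau$ with probability at most $1/21$. When it does not, the conditional expected number of searches is at most $2R$, so the batch aborts with probability at most $1/20$. The three failure probabilities sum to less than $3/20$. □

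## B Estimating Variances and Distributions

*Proof of Theorem 4.1.* Apply Theorem 3.1 to the double chain with $h=H^2(\nabla g)^2$. The mean is $\mathbb EY_i^2/2=\sigma_i^2$, and the variance is at most

$$\frac{H^2}{2}\,\mathbb E\big[2Y_i^4+(L+1)\tau^2Y_i^2\big].$$

Now use (3). For binary games, the integer version replaces $(L+1)Y_i^2$ by $|Y_i|^3\le2Y_i^2$. Finally, each evaluation of $g$ costs two queries, and

$$K=\frac1{2H^2}\sum_j\mathbb E\,\omega(Y_j)\le\frac1{H^2}\sum_j\min\{1,\sigma_j^2/\tau^2\}.\qquad\square$$

*Proof of Theorem 4.2.* Split the budget among an odd number $\Theta(\log(d/\delta))$ of independent applications of Lemma 3.2, each with $R=\Theta(n/(L\log(d/\delta)))$. Each application returns the average of its $R$ estimates, or zero if it aborts.

Condition on pilot data with $\tau^2\le400LV/H^2$. The mean and variance calculation above also holds at $\tau=0$. Ignoring aborts, the average is thus unbiased with variance $O(L^2(\kappa_i\sigma_i^4+V\sigma_i^2)/R)$. By Chebyshev's inequality, it violates (4) with probability at most $1/20$ when $C$ is large enough.

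Each application therefore satisfies (4) for a given player with probability at least $4/5$. Take coordinatewise medians, and apply Hoeffding's inequality and a union bound. If $\sigma_i=0$, no step with label $i$ is ever recorded. □

*Proof of Theorem 5.1.* Use the Shapley chain with $g=f$, so that $\mathcal E=M/H$, and split the budget as above. Fix $i$. Let $G(z)$ be the probability of the event $\{\Delta_if>z\}$ for $z>0$, and of $\{\Delta_if\le z\}$ for $z<0$. Then $G(z)\le\min\{1,M/z^2\}$.

Let $h$ be $H$ times the indicator that the step moves and this event holds. Let $\hat G(z)$ be the average of $Z_i(h)$ over $R$ runs. Condition on pilot data with $\tau^2\le400LM/H$, and ignore aborts. By Theorem 3.1, $\hat G(z)$ is nonnegative and unbiased, with

$$\operatorname{Var}\hat G(z)\le\frac{HG(z)}{R}\Big(2+\frac{(L+1)\tau^2}{z^2}\Big)=O\Big(\frac{L^2M}{Rz^2}\Big).$$

Consequently,

$$\mathbb E|\hat G(z)-G(z)|\le\min\Big\{2,\ \frac{CL}{|z|}\sqrt{\frac MR},\ \frac{2M}{z^2}\Big\}.$$

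Integrate over $z$, splitting at $|z|=\sqrt{M/R}$ and $|z|=\sqrt{MR}$. The expected $L^1$ error is $O(L\log(2R)\sqrt{M/R})$. By Markov's inequality and Lemma 3.2, each application has error of this order with probability at least $4/5$.

Among the applications, select the estimate with the smallest median $L^1$ distance to all the estimates. If a majority are within $\varepsilon$ of $G$, the selected one is within $3\varepsilon$. This holds for all players with probability at least $1-\delta$.

Finally, set $\hat F=\hat G$ for $z<0$ and $\hat F=1-\hat G$ for $z>0$. Replace this step function by a closest distribution function in $L^1$, which at most doubles the error. □

## C Estimating Interaction Variances

### C.1 A Recursive Sampler

Take $k$ labelled chains and a function $g$ on the product of their state spaces. A *box* consists of one step from each chain. Its increment $\nabla g$ is the alternating sum of $g$ over its $2^k$ corners. For $\mathbf i\in[d]^k$, let $\mathbb E_{\mathbf i}$ average over independent stationary steps with these labels, and put $K=\sum_{\mathbf i}\mathbb E_{\mathbf i}\,\omega(\nabla g)$. A statistic is now invariant under reversing any step and vanishes when $\nabla g=0$.

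**Lemma C.1.** *There is a sampler of positively weighted boxes that uses $O_k(L^k(1+K))$ evaluations in expectation. For every statistic $h$ and label tuple $\mathbf i$, it satisfies*

$$\mathbb EZ_{\mathbf i}(h)=\mathbb E_{\mathbf i}h,\qquad \operatorname{Var}Z_{\mathbf i}(h)\le A_k\,\mathbb E_{\mathbf i}[h^2/\omega(\nabla g)],\qquad A_k=O_k(L^k).$$

*Proof.* Theorem 3.1 gives the case $k=1$ with $A_1=L+2$. Let $k\ge2$. For a box $e$ in the first $k-1$ chains, let $g_e(x)$ be the increment of $g(\cdot,x)$ over $e$.

**Construction.** At each level $\ell\le L$, draw a stationary probe of $2^\ell$ steps in the last chain, from $x$ to $y$. Run the order-$(k-1)$ sampler on $g(\cdot,y)-g(\cdot,x)$. For each returned box $e$ with weight $w$, put $\beta=\omega(g_e(y)-g_e(x))$ and launch $\operatorname{Poisson}(w\beta d/2^\ell)$ searches on $g_e$.

For $\ell<L$, the searches are those of Algorithm 1. For $\ell=L$, they search the probe itself, with independent debts uniform on $[0,\beta)$. A successful search records $e$ together with the step it found, with weight $1/\lambda$. Now $\beta_L=\omega(a_L)$, and (6) still holds.

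**Mean.** Fix labels $(\mathbf i,j)$ and a level. Given the probe, let $h'_\ell(e)$ be the expected contribution of a box $e$ with unit weight. This is a statistic for the inner sampler. For $\ell<L$, equation (7) gives $h'_\ell(e)=\mathbb E_j[hr_\ell/\lambda\mid\mathcal P]$. With $D=2^L$, the top level gives

$$h'_L(e)=\frac dD\sum_{\text{probe steps with label }j}\frac{h\,r_L}{\lambda}.$$

In both cases, unbiasedness of the inner sampler makes the level's mean $\mathbb E_{\mathbf i,j}[hr_\ell/\lambda]$. These sum to $\mathbb E_{\mathbf i,j}h$.

**Variance.** Write $Q=\mathbb E_{\mathbf i,j}[h^2/\omega(\nabla g)]$. Condition on the probe and the inner boxes. The same calculation shows that the compound Poisson variance has expectation $\mathbb E_{\mathbf i,j}[h^2r_\ell/\lambda^2]$. By (5) and (6), these terms sum to at most $(L+1)Q$.

The conditional mean is the inner estimate of $h'_\ell$. By induction and $\beta\le1$, its second moment is at most $(A_{k-1}+1)\,\mathbb E[h_\ell'^2/\beta]$. For $\ell<L$, Jensen's inequality and $r_\ell\le\beta$ give

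$$\sum_{\ell<L}\mathbb E[h_\ell'^2/\beta]\le\sum_{\ell<L}\mathbb E_{\mathbf i,j}[h^2r_\ell/\lambda^2]\le(L+1)Q.$$

For $\ell=L$, let $N_j$ count the probe steps with label $j$. Cauchy–Schwarz, $r_L^2\le\beta\lambda$, and (5) give

$$\frac{h_L'^2}{\beta}\le\frac{d^2}{D^2}(L+1)\,N_j\sum_{\text{probe steps with label }j}\frac{h^2}{\omega(\nabla g)}.$$

Every kernel preserves $\pi$, so a given step is independent of the other steps' labels. The expectation of the right side is therefore $\frac dD\big(1+\frac{D-1}{d}\big)(L+1)Q\le2(L+1)Q$. Since the levels are independent, we may take $A_k=(L+1)(3A_{k-1}+4)$.

**Cost.** By Lemma 2.2, the inner sampler's parameter $K$ at level $\ell$ has expectation at most $2^\ell K/d\le2K$. The $L+1$ inner calls thus cost $O_k(L^k(1+K))$. By unbiasedness for the statistic $\beta$, each level launches at most $K$ searches in expectation. Each search costs $O_k(L)$, which adds $O_k(L^2K)$. □

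### C.2 Shapley Interactions

*Proof of Theorem 5.2.* Set $\eta=\epsilon^2/(32\kappa)$ and $\tau^2=\kappa\eta^{-2k}s_0^2$. One run draws $p,p'$ independently and uniformly from $[0,1]$. If either lies outside $[\eta,1-\eta]$, it returns zero for all $T$.

Otherwise, color the players independently and uniformly with $k$ colors. Each color has a chain whose states are pairs of subsets of that color class, with independent inclusion probabilities $p$ and $p'$. If $i$ has that color, its kernel is the Metropolis move between "$i$ is in neither set" and "$i$ is in both." In all other cases it stays. A stationary step with a label of the right color moves with probability

$$\rho=2\min\{pp',(1-p)(1-p')\}\ge2\eta^2.$$

Apply Lemma C.1 to $g=f(S)-f(S')$ with threshold $\rho^{k/2}\tau$. A set $T$ has one player of each color with probability $\gamma_k=k!/k^k$. In that case, let $\mathbf i$ list $T$ in color order, and return $Z_{\mathbf i}((\nabla g)^2)/(2\gamma_k\rho^k)$. Otherwise return zero for $T$.

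The increment vanishes unless all $k$ steps move. It is then $\pm Y_T$, where $Y_T=\Delta_Tf(S)-\Delta_Tf(S')$ for independent contexts with parameters $p,p'$. So the estimate is nonnegative with mean

$$\tfrac12\,\mathbb E\big[Y_T^2\,\mathbf 1\{p,p'\in[\eta,1-\eta]\}\big]\le\sigma_T^2.$$

As in (3), $\mathbb EY_T^4\le8\kappa_T\sigma_T^4$. By Cauchy–Schwarz, the bias is at most $\sigma_T^2\sqrt{8\kappa_T\eta}$, which is at most $\epsilon\sigma_T^2/2$ if $\kappa_T\le\kappa$. Lemma C.1 bounds the second moment by

$$O_k(L^k)\big(\eta^{-2k}\kappa_T\sigma_T^4+\tau^2\sigma_T^2\big).$$

Also $\mathbb EK\le2V_k/\tau^2$, so a run costs $O_k(L^k(1+V_k/\tau^2))$.

Average $O_k(L^k\kappa\eta^{-2k}/\epsilon^2)$ runs. If $\sigma_T\ge s_0$ and $\kappa_T\le\kappa$, Chebyshev's inequality gives relative error at most $\epsilon$ with probability $3/4$. For every other $T$, Markov's inequality bounds the average by $4\sigma_T^2$ with probability $3/4$. The median of $O_k(\log(d/\delta))$ such averages satisfies all these bounds simultaneously with probability $1-\delta$. Multiplying the number of runs by their cost gives the stated query bound. □

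## D Limits of Estimation

A quantity is *negligible* if it is eventually smaller than every inverse power of $d$. Reserve a set $A$ of the last $m=4\lceil\log^2d\rceil$ players, and call $S\cap A$ the *address* of $S$. For a player outside $A$, the Shapley context has address $U$ with probability $w_U=1/\big((m+1)\binom m{|U|}\big)$. Call $U$ *central* if $m/4\le|U|\le3m/4$. Central addresses have total weight $W\in[1/2,3/5]$, and each has negligible weight $w_U\le2^{-m/4}$.

Suppose a binary game vanishes unless its address lies in a set $\mathcal A$ of central addresses. Then

$$\sum_{j\in A}\mathbb E_S(\Delta_jf)^2\le2(m+1)\sum_{U\in\mathcal A}w_U.\tag{8}$$

Indeed, a uniform permutation visits address $U$ with probability $(m+1)w_U$. One player of $A$ enters that address and one leaves it.

### D.1 Minimax Error

*Proof of Theorem 6.1.*

**Upper bound.** Use Theorem 4.1 with $\tau^2=v/H^2$. Each run costs at most $10L+4$ queries in expectation. Since $|\Delta_if-\phi_i|\le2$, we have $\kappa_i\sigma_i^4\le4\sigma_i^2$, so the total variance of a run is at most $(32H^2+2v)v=O(v^2)$. Average $\lfloor n/(10L+4)\rfloor$ runs.

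**A prior on games.** Choose $N\le d/2$ and $q\le1/8$ with $Nq\ge vd^{\gamma/4}$, and put $\alpha=v/(2Nq)$. Draw $\theta_1,\dots,\theta_N$ independently from the density $\frac2q\sin^2(\pi(\theta-q)/q)$ on $[q,2q]$. Its Fisher information is $4\pi^2/q^2$.

Make each central address *active* independently with probability $\alpha$. Draw independent uniform bits $\zeta_U$ and bits $\xi_{Ui}\sim\operatorname{Bernoulli}(\theta_i)$. If $U=S\cap A$ is active, set

$$f(S)=\zeta_U\oplus\bigoplus_{i\in S\cap[N]}\xi_{Ui}.$$

Otherwise set $f(S)=0$.

For $i\le N$, the second moment of $\Delta_if$ is $\sum_{U\text{ active}}w_U\xi_{Ui}$. Given $\theta$, this has mean $\alpha W\theta_i$ and variance at most $2^{-m/4}$. The bits $\zeta_U$ give independent signs to the addresses' contributions to $\phi_i$, so $\mathbb E\phi_i^2\le2^{-m/4}$. Hence $\mathbb E(\sigma_i^2-\alpha W\theta_i)^2$ is negligible.

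By (8), $V\le\sum_{U\text{ active}}w_U\big(2(m+1)+\sum_i\xi_{Ui}\big)$. Given $\theta$, this sum has mean at most $(3/5+o(1))v$ and negligible variance. So $f\in\mathcal G_v$ except with negligible probability.

Take any admissible estimator, clip its outputs to $[0,1]$, and stop it after $n^3d$ queries. This raises its worst-case risk by at most $n^{-2}$. Its Bayes risk now exceeds its worst-case risk by at most a negligible amount. Let $n'$ be its expected number of queries to active addresses under the prior. Then $n'\le n+1$, and $n'\le\alpha n$ if the estimator is nonadaptive.

**Information in the transcript.** Reveal the active addresses and the bits $\zeta_U$. Condition on these, on the estimator's randomness, and on $\theta$. Let $\Pi$ be the string of answers at active addresses. Its possible values form a prefix-free binary code, so its entropy in nats is at most $\ln2$ times its expected length.

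Put $u_{Ui}=\mathbb E[\xi_{Ui}\mid\Pi]$. The score of $\Pi$ for $\theta_i$ is

$$\frac{\sum_U(u_{Ui}-\theta_i)}{\theta_i(1-\theta_i)}.$$

Each answer constrains only one row $(\xi_{Ui})_{i\le N}$. The posterior therefore remains a product over addresses, and each query changes only one factor. The posterior means at different addresses are thus martingales that never move together, so they are uncorrelated. The Fisher information for $\theta_i$ is consequently

$$I_i=\frac{\sum_U\mathbb E(u_{Ui}-\theta_i)^2}{\theta_i^2(1-\theta_i)^2}.$$

Since the bits $\xi_{Ui}$ are independent, their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$. That is,

$$\sum_{U,i}\mathbb E\operatorname{KL}(u_{Ui}\,\|\,\theta_i)\le\ln2\cdot\mathbb E|\Pi|.$$

For $\theta<1/2$ and $u\in[0,1]$, the Bernoulli divergence satisfies

$$\operatorname{KL}(u\,\|\,\theta)\ge\frac{\ln((1-\theta)/\theta)}{1-2\theta}\,(u-\theta)^2$$

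(Ordentlich & Weinberger, 2005). For $\theta\le2q\le1/4$, the coefficient is at least $\frac12\ln(1/q)$. Also $\theta_i(1-\theta_i)\ge3q/4$. Combining these bounds and removing the conditioning gives

$$\sum_i\mathbb EI_i\le\frac{3n'}{q^2\ln(1/q)}.$$

**Bayes risk.** The van Trees inequality bounds the Bayes squared error from below by the reciprocal of the sum of the expected Fisher information and the prior's information (Gill & Levit, 1995). It applies because the transcript probabilities are polynomials in $\theta$ and the prior density vanishes at its endpoints. Apply it to each $\theta_i$ with the other coordinates revealed. By convexity,

$$\sum_{i\le N}\mathbb E(\hat\theta_i-\theta_i)^2\ge\sum_{i\le N}\frac1{\mathbb EI_i+4\pi^2/q^2}\ge\frac{N^2q^2}{4\pi^2N+3n'/\ln(1/q)}.$$

Take $\hat\theta_i=\hat\sigma_i^2/(\alpha W)$. Since $\alpha Nq=v/2$, the original estimator has worst-case risk at least

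$$\Omega\Big(\frac{v^2}{N+n'/\ln(1/q)}\Big)-O(n^{-2}).\tag{9}$$

For adaptive estimators, choose $N=\lceil vd^{\gamma/2}\rceil$ and $q=d^{-\gamma/4}$. Then $N\le n/\log d$, so (9) is $\Omega_\gamma(v^2\log d/n)$.

For nonadaptive estimators, choose $N=\lfloor\frac12\min\{d,\sqrt{nv}\}\rfloor$ and $q=1/8$. Then $n'\le4vn/N$ and $N\le vn/N$, so (9) is $\Omega(vN/n)$. Both choices meet the conditions on $N$ and $q$ for large $d$. □

### D.2 Rare Contributions

*Proof of Theorem 6.2.* Let $q=1/\kappa$ and $\epsilon=\frac14\sqrt{\kappa/n}$. Draw $\theta$ uniformly from $\{q,(1+\epsilon)q\}$. Draw independent bits $\xi_U\sim\operatorname{Bernoulli}(\theta)$ at central addresses, and set $\xi_U=0$ elsewhere. Define

$$f(S)=\mathbf 1\{1\in S\}\,\xi_{S\cap A}.$$

Then $\mu_1$ is Bernoulli with mean $z=\sum_Uw_U\xi_U$, so $\sigma_1^2=z(1-z)$. Except with negligible probability, $|z-W\theta|\le q\epsilon/100$. Let the family consist of the games satisfying this bound. They have $\sigma_1^2=\Theta(q)$ and $\kappa_1=\Theta(\kappa)$. By (8), they also have $M\le(2m+3)z=O(\sigma_1^2\log^2d)$.

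An estimator learns at most $n$ of the bits $\xi_U$. The divergence between its transcripts under the two values of $\theta$ is at most $nq\epsilon^2/(1-q)\le1/14$. By Pinsker's inequality, every test between the two values errs with probability at least $2/5$.

Both $z$ and $z(1-z)$ differ by $\Omega(q\epsilon)$ between the two cases. So on some game in the family, an estimate of either quantity has error $\Omega(q\epsilon)$ with probability at least $1/3$. For $\sigma_1^2$, this is squared relative error $\Omega(\kappa/n)$. For $\mu_1$, the Wasserstein distance is at least the difference of the means, and $q\epsilon=\Omega(\sqrt{M/n}/\log d)$. □
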